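# Covariance Approximation by Counting Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Mendelson–Pajor deviation inequality for the empirical covariance operator of a random vector in $\mathbb{R}^n$ or $\ell_2$ whose norm has $\psi_\alpha$ decay. We expand a power of the error into words, bound each word by the Cauchy–Schwarz inequality, and count. The proof needs no symmetrization, Khintchine inequality or trace inequality for products, and it removes the fourth-moment term from the original bound.

## 1 Introduction

The purpose of this note is to show that the main theorem of Mendelson and Pajor [10, Theorem 7] (see also [11]) can be proved almost exactly as one bounds the moments of a sum of real random variables.

Let $H$ be a real separable Hilbert space of dimension $n\le\infty$, and let $X_1,\dots,X_N$ be independent copies of a random vector $X\in H$. With $(x\otimes x)v=\langle x,v\rangle x$, put

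$$Z=\|X\|,\qquad \Lambda=\mathbb{E}(X\otimes X),\qquad \hat\Lambda=\frac1N\sum_{i=1}^N X_i\otimes X_i,\qquad V=\|\hat\Lambda-\Lambda\|.$$

The norm of an operator always means its operator norm.

**Question 1.** *How large can $V$ be, given $\|\Lambda\|$ and the tail of $Z$?*

One reason for asking comes from kernel methods. If $K(s,t)=\langle X(s),X(t)\rangle$, then $\Lambda$ has the same nonzero eigenvalues as the integral operator of $K$, and $\hat\Lambda$ has the same nonzero eigenvalues as the normalized Gram matrix. Thus $V$ controls the distance between the two spectra, while $Z^2$ is just the diagonal of the kernel.

**Assumption 1.** *For some $\alpha\ge1$, the norm $\|Z\|_{\psi_\alpha}=\inf\{C>0:\mathbb{E}\exp(Z^\alpha/C^\alpha)\le2\}$ is finite.*

Set $d=\min\{n,N\}$. We assume $d\ge2$ throughout; the case $d=1$ is discussed in Section 2.1. Let

$$\beta=(1+2/\alpha)^{-1},\qquad A_{d,N}=\|Z\|_{\psi_\alpha}\frac{\sqrt{\log d}\,(\log N)^{1/\alpha}}{\sqrt N},\qquad \rho=\sup_{\|\theta\|=1}\|\langle X,\theta\rangle\|_{L_4}.$$

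The answer given in [10] is that, for an absolute constant $c$ and all $p\ge1$,

$$\|V\|_{L_p}\le c\,p^{1/\beta}\max\left\{\frac{\rho^2}{\sqrt N}+\|\Lambda\|^{1/2}A_{d,N},\ A_{d,N}^2\right\},\tag{1.1}$$

together with the resulting tail and eigenvalue estimates.

That proof follows Rudelson [14] and has three stages. One introduces random signs, and then bounds the signed sum by the non-commutative Khintchine inequality [8]. The bound involves $\|\hat\Lambda\|$, so one finally solves an inequality with $V$ on both sides.

Several simplifications are known. Oliveira [13] carried out the second stage with the Golden–Thompson inequality, refining the method of Ahlswede and Winter [1]. The most elementary treatment we know is Tropp's [16], which grew out of the exchangeable pairs argument of [9]. There the second stage rests on summation by parts and an arithmetic–geometric mean inequality for traces. Recently, Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [2] proved and strengthened the Gaussian Khintchine inequality by letting the random matrix act on vector-valued Hermite polynomials. To reach (1.1) from these Khintchine inequalities, one still needs the first and third stages or a substitute for them. Alternatively, one can quote a Bernstein or Rosenthal inequality for operators [15, 12, 7]. Those versions rest on Lieb's concavity theorem.

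The proof below uses none of the three stages. Non-commutativity is handled once, in Lemma 1: in the expectation of a product, the first and last appearances of a factor each cost a standard deviation, and every other appearance costs the uniform bound.

This principle is not new. For products in which every factor appears exactly twice, it is the heart of Buchholz's proof of the Khintchine inequality [6]. Lemma 1 is essentially a probabilistic form of the non-commutative Cauchy–Schwarz inequality of Bordenave and Collins [4, Section 4], which allows intermediate factors. Related estimates for traces of products appear in [3, 5]. Our counting and truncation steps are the classical scalar ones. What this note adds is the observation that the principle has a proof of a few lines by partial averaging, and that applying it directly to the centered summands gives the whole theorem, including the factor $\log\min\{n,N\}$.

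### 1.1 Some Preliminaries

For symmetric operators, $S\preceq T$ means that $T-S$ is positive semidefinite. If $T\succeq0$ and $(e_j)$ is an orthonormal basis, then $\|T\|\le\operatorname{tr}T=\sum_j\langle Te_j,e_j\rangle$. In particular, $\|W\|^{2k}\le\operatorname{tr}W^{2k}$ for symmetric $W$. Note also that $\operatorname{tr}\Lambda=\mathbb{E}Z^2$.

Let $(\lambda_i)$ and $(\hat\lambda_i)$ be the eigenvalues of $\Lambda$ and $\hat\Lambda$ in non-increasing order, padded with zeros. The two quadratic forms differ by at most $V$ on the unit sphere, so the min-max formula gives

$$\sup_i|\lambda_i-\hat\lambda_i|\le V.\tag{1.2}$$

For a random vector $f$ we write $\|f\|_{L_2}=(\mathbb{E}\|f\|^2)^{1/2}$. Given independent variables $Y_1,\dots,Y_N$, the symbol $\mathbb{E}_i$ denotes integration over $Y_i$ with the others held fixed.

## 2 Results

In the first two statements, $Y_1,\dots,Y_N$ are independent copies of a random symmetric Hilbert–Schmidt operator $Y$ on $H$, and $L,\sigma>0$ satisfy

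$$\|Y\|\le L\ \text{ almost surely},\qquad \|\mathbb{E}Y^2\|\le\sigma^2 .$$

The second condition says that $\mathbb{E}\|Yu\|^2\le\sigma^2\|u\|^2$ for every fixed $u\in H$. A *word* is a finite sequence of *letters* from $\{1,\dots,N\}$.

**Lemma 1.** *If the word $(i_1,\dots,i_m)$ has $r$ distinct letters, each appearing at least twice, then for every $v\in H$,*

$$\left|\mathbb{E}\langle Y_{i_m}\cdots Y_{i_1}v,v\rangle\right|\le\sigma^{2r-2}L^{m-2r}\,\mathbb{E}\|Yv\|^2 .$$

**Proof.** We apply the factors one at a time, and average over each variable as soon as it is no longer needed. Set $f_0=v$ and

$$f_j=\begin{cases}\mathbb{E}_{i_j}(Y_{i_j}f_{j-1})&\text{if position $j$ is the last appearance of its letter,}\\ Y_{i_j}f_{j-1}&\text{otherwise.}\end{cases}$$

Since $\mathbb{E}_i$ commutes with multiplication by $Y_l$ for $l\ne i$, all the averages can be moved to the far left. Hence $f_m=\mathbb{E}(Y_{i_m}\cdots Y_{i_1}v)$.

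Consider step $j$, and write $i=i_j$ and $f=f_{j-1}$.

1. *First appearance of $i$.* Here $f$ is independent of $Y_i$, so $\|f_j\|_{L_2}\le\sigma\|f\|_{L_2}$.

2. *Intermediate appearance.* The uniform bound gives $\|f_j\|_{L_2}\le L\|f\|_{L_2}$.

3. *Last appearance.* By Cauchy–Schwarz, for every $u\in H$,
$$\langle f_j,u\rangle^2=\big(\mathbb{E}_i\langle f,Y_iu\rangle\big)^2\le\mathbb{E}\|Yu\|^2\cdot\mathbb{E}_i\|f\|^2.\tag{2.1}$$
Taking the supremum over unit vectors $u$ and then the expectation gives $\|f_j\|_{L_2}\le\sigma\|f\|_{L_2}$.

At the two ends we keep the dependence on $v$. We have $\|f_1\|_{L_2}=\|Yv\|_{L_2}$, and (2.1) with $u=v$ gives $|\langle f_m,v\rangle|\le\|Yv\|_{L_2}\|f_{m-1}\|_{L_2}$. Among steps $2,\dots,m-1$, exactly $2r-2$ are first or last appearances, and the other $m-2r$ are intermediate. Multiplying the bounds proves the lemma. ∎

Counting words now gives a moment form of the Bernstein inequality with intrinsic dimension (compare [12]).

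**Theorem 1.** *If $\mathbb{E}Y=0$ and $k$ is a positive integer with $kL^2\le N\sigma^2$, then*

$$\mathbb{E}\Big\|\sum_{i=1}^NY_i\Big\|^{2k}\le\frac{\operatorname{tr}\mathbb{E}Y^2}{\sigma^2}\,(4kN\sigma^2)^k .$$

**Proof.** Put $W=\sum_iY_i$ and expand $W^{2k}$ as a sum over words of length $2k$. If a letter $i$ appears exactly once in a word, then $\mathbb{E}_i$ annihilates the corresponding product. Every other word has $r\le k$ distinct letters.

For each such $r$ there are at most $\binom{2k}{r}N^rk^{2k-r}$ words. Indeed, choose the positions of the first appearances and the letters placed there; each remaining position then has at most $r\le k$ possibilities. By Lemma 1, and since $(kL)^2\le kN\sigma^2$,

$$\mathbb{E}\langle W^{2k}v,v\rangle\le\frac{\mathbb{E}\|Yv\|^2}{\sigma^2}\sum_{r=1}^k\binom{2k}{r}(kN\sigma^2)^r(kL)^{2k-2r}\le\frac{\mathbb{E}\|Yv\|^2}{\sigma^2}\,(4kN\sigma^2)^k .$$

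Sum over $v$ in an orthonormal basis and use $\|W\|^{2k}\le\operatorname{tr}W^{2k}$. ∎

We return to the vector $X$ and truncate it at a level $M$.

**Corollary 1.** *Let $p\ge1$ and $M>0$ satisfy*

$$\big\|Z^2\mathbf 1_{\{Z>M\}}\big\|_{L_p}\le M^2/N,\tag{2.2}$$

*and put $t=2pM^2(\log d)/N$. Then $\|V\|_{L_p}\le4\sqrt{\|\Lambda\|\,t}+6t$.*

**Proof.** Let $k=\lceil p\log d\rceil$. As $\log d>1/2$, we have $p\le2k$ and $kM^2/N\le t$. Define

$$X'=X\mathbf 1_{\{Z\le M\}},\qquad \Lambda'=\mathbb{E}(X'\otimes X'),\qquad Y=X'\otimes X'-\Lambda',$$

and define $Y_i$ from $X_i$ in the same way. Both terms of $Y$ lie between $0$ and $M^2\,\mathrm{Id}$, so $\|Y\|\le M^2$. Also,

$$\mathbb{E}Y^2=\mathbb{E}\big(\|X'\|^2X'\otimes X'\big)-(\Lambda')^2\preceq M^2\Lambda'\preceq M^2\Lambda .$$

Theorem 1 therefore applies with $L=M^2$ and $\sigma^2=\max\{M^2\|\Lambda\|,\ kM^4/N\}$. Its prefactor is at most $d$, because

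$$\operatorname{tr}\mathbb{E}Y^2\le M^2\operatorname{tr}\Lambda'\le\min\{nM^2\|\Lambda\|,\ M^4\}\le d\sigma^2 .$$

Since $d^{1/(2k)}\le\sqrt e<2$, it follows that

$$\Big(\mathbb{E}\Big\|\frac1N\sum_{i=1}^NY_i\Big\|^p\Big)^{1/p}\le4\sigma\sqrt{k/N}\le4\sqrt{\|\Lambda\|\,t}+4t .$$

The discarded operator $X\otimes X-X'\otimes X'$ has norm $Z^2\mathbf 1_{\{Z>M\}}$. By the triangle inequality and (2.2), its empirical mean and its expectation together add at most $2M^2/N\le2t$ to $\|V\|_{L_p}$. ∎

It remains to choose $M$. The result is the theorem of Mendelson and Pajor, without the term involving $\rho$.

**Theorem 2.** *Let $X$ satisfy Assumption 1, with $X$ not almost surely zero, and put $D=\max\{\|\Lambda\|^{1/2}A_{d,N},\,A_{d,N}^2\}$. For every $1\le p<\infty$,*

$$\|V\|_{L_p}\le17\,p^{1/(2\beta)}\|\Lambda\|^{1/2}A_{d,N}+108\,p^{1/\beta}A_{d,N}^2\le125\,p^{1/\beta}D .$$

*For every $x\ge340D$,*

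$$\Pr(V\ge x)\le\exp\left(-\Big(\frac{x}{340D}\Big)^{\beta}\right),$$

*and this holds for all $x>0$ if the right-hand side is multiplied by $e$. The same estimates hold with $\sup_i|\lambda_i-\hat\lambda_i|$ in place of $V$.*

**Proof.** By homogeneity we may assume $\|Z\|_{\psi_\alpha}=1$, so that $\mathbb{E}\exp(Z^\alpha)\le2$. Take $M=(3p\log N)^{1/\alpha}$. Then $M^\alpha\ge2p$, so $z^{2p}\exp(-z^\alpha)$ is decreasing for $z\ge M$. Hence

$$\mathbb{E}Z^{2p}\mathbf 1_{\{Z>M\}}\le M^{2p}e^{-M^\alpha}\,\mathbb{E}e^{Z^\alpha}\le2M^{2p}N^{-3p}\le(M^2/N)^p .$$

This is (2.2), and $t\le18\,p^{1/\beta}A_{d,N}^2$. Corollary 1 gives the moment bound.

If $x\ge340D$, apply Markov's inequality with $p=(x/(340D))^\beta\ge1$ to get $\Pr(V\ge x)\le(125/340)^p\le e^{-p}$. For smaller $x$, the bound with the extra factor $e$ exceeds one. The statement about eigenvalues follows from (1.2). ∎

Another choice of $M$ gives the Rudelson-type expectation bound of [10, Theorem 5], which does not require Assumption 1.

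**Corollary 2.** *Suppose $Q_N^2=\mathbb{E}\max_{i\le N}\|X_i\|^2$ is finite, and put $a=Q_N\sqrt{(\log d)/N}$. Then $\mathbb{E}V\le8\|\Lambda\|^{1/2}a+24a^2$.*

**Proof.** We may assume $Q_N>0$. Take $M^2=2Q_N^2$ and write $Z_i=\|X_i\|$. By Markov's inequality, $\Pr(\max_{j\ne i}Z_j\le M)\ge1/2$. The events $\{Z_i>M\ge\max_{j\ne i}Z_j\}$ are disjoint, so by independence

$$Q_N^2\ge\sum_{i=1}^N\mathbb{E}Z_i^2\mathbf 1_{\{Z_i>M\ge\max_{j\ne i}Z_j\}}\ge\frac N2\,\mathbb{E}Z^2\mathbf 1_{\{Z>M\}} .$$

Thus Corollary 1 applies with $p=1$ and $t=4a^2$. ∎

### 2.1 Some Remarks

Since $D$ is at most the maximum in (1.1), Theorem 2 gives the moment, tail and eigenvalue estimates of [10, Theorem 7], in finite and infinite dimension. Our statement has two provisos that are not printed there, and both are necessary.

First, the tail estimate is stated in [10] for all $x>0$ with no prefactor. If $X$ is uniform on an orthonormal basis of $\mathbb{R}^3$ and $N=2$, then $V\ge1/3$ always. So for small $x$ no bound smaller than one can hold.

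Second, if $d=1$ then $A_{d,N}=0$, and (1.1) cannot be read literally. Let $X$ equal a fixed unit vector with probability $\delta$, and zero otherwise. Then $\rho^2=\delta^{1/2}$ while $\|V\|_{L_4}\ge\delta^{1/4}(1/N-\delta)$, which contradicts (1.1) as $\delta\to0$. If each occurrence of $\log1$ is replaced by $\log2$, the proofs above cover this case too.

Finally, let us indicate why the usual stages disappear. Lemma 1 allows a letter to repeat any number of times, so there is no need to pass to signs or Gaussians, whose moments are controlled by pairings. It involves the deterministic operator $\mathbb{E}Y^2$ rather than $\sum_iY_i^2$, so $V$ never reappears on the right-hand side. And the two ends of each word supply the factor $\mathbb{E}\|Yv\|^2$, which is summable over a basis, so $\ell_2$ needs no finite-dimensional reduction.
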